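\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\PB}{Pm\,|\,\mathrm{ConfG}=(V,E)\,|\,\sum C_j}
\newcommand{\PU}{Pm\,|\,\mathrm{ConfG}=(V,E),\,p_j=1\,|\,\sum C_j}
\title[Approximating the total completion time with conflicts]{Approximating the total completion time within a factor of four on any fixed number of identical machines with conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
This paper studies non-preemptive scheduling on a fixed number $m$ of identical machines, where jobs adjacent in a conflict graph may not overlap and the total completion time is to be minimized. We ask whether the achievable approximation ratio grows without bound with $m$, and show that it does not. For every fixed $m$ and $\varepsilon>0$, we give a deterministic polynomial-time algorithm with ratio $(2-1/\sqrt m)^2+\varepsilon$ for arbitrary conflict graphs and processing times. Unless $\mathrm P=\mathrm{NP}$, no constant below $4$ is achievable for all fixed $m$, even with unit-time jobs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio for arbitrary processing times is at least $4-O((\ln m)^2/\sqrt m)$, so our improvement over $4$ is optimal up to a polylogarithmic factor.
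\end{abstract}
\maketitle

\section{Introduction}
A set $J=\{1,\ldots,n\}$ of jobs with positive integer processing times $p_j$ has to be processed, without preemption, on $m\ge2$ identical machines. The jobs are the vertices of a \emph{conflict graph} $G=(V,E)$, and adjacent jobs must receive disjoint time intervals. Equivalently, the jobs running at any moment form a clique of size at most $m$ in the complement of $G$, the \emph{agreement graph}. We seek a schedule minimizing the sum of the completion times $C_j$, and denote the minimum by $\OPT$. The problem is written $\PB$. Throughout, $m$ is fixed and is not part of the input.

Tellache, Aoudia and Boudhar~\cite{TAB} proved that this problem is strongly NP-hard for two machines and two processing times, and for three machines and unit-time jobs. They also developed integer programs, lower bounds and a genetic algorithm. On their large dense instances, the gap between the best schedule and the best lower bound widens quickly as machines are added. This suggests a question: \emph{does the problem become arbitrarily hard to approximate as $m$ increases?} Processing all jobs on one machine in shortest processing time order gives ratio $m$. We are not aware of a better bound in terms of $m$ for arbitrary graphs and processing times.

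For the makespan, the known guarantees do grow with $m$. The unit-time case is mutual exclusion scheduling~\cite{BC}, for which set covering~\cite{DF} gives ratio $\ln m+O(1)$. Even et al.~\cite{EHKR} obtained algorithms and APX-hardness for two machines and short jobs. A survey covering both objectives is given in~\cite{HTN}.

With unlimited machines and unit-time jobs, our problem is sum coloring. Bar-Noy et al.~\cite{BBHST} showed that it is hard to approximate within $n^{1-\varepsilon}$, and that repeatedly removing a maximum independent set has ratio $4$. Feige, Lov\'asz and Tetali~\cite{FLT} proved that $4$ is the approximation threshold of min-sum set cover, and Bansal et al.~\cite{BBFT} attained it by rounding a linear program. These are the closest earlier results. They give ratio $4$ for unit-time jobs and fixed $m$, because the possible contents of a time slot can be listed. With arbitrary processing times there are no slots, and a chain of overlapping jobs can run through the whole schedule. For this non-preemptive setting with unlimited machines, an $O(\log n)$-approximation on perfect graphs is given in~\cite{BHKSS}. The model in which jobs are required to run in batches is studied in~\cite{EHLS}.

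We answer the question in the negative. For every fixed $m$ and $\varepsilon>0$, we obtain ratio $\rho_m+\varepsilon$, where
\[
\rho_m=\Bigl(2-\frac1{\sqrt m}\Bigr)^2=4-\frac4{\sqrt m}+\frac1m .
\]
This is less than both $m$ and $4$. For example, $\rho_2<1.68$, $\rho_3<2.03$ and $\rho_{12}<2.93$. The proof shows that an optimal schedule can be cut, at little cost, into pieces with a bounded number of jobs. We then round a linear program over these pieces by a truncated version of the method of~\cite{BBFT}. Conversely, we show that no constant below $4$ works for all fixed $m$ unless $\mathrm P=\mathrm{NP}$, and that the term $4/\sqrt m$ can be improved by at most a factor $O((\ln m)^2)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:lp} introduces the linear program, Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:end} concludes.

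\section{Computational complexity}\label{sec:hard}
This section is devoted to the following theorem.

\begin{theorem}\label{thm:hard}
\textup{(i)} For every $\varepsilon>0$ and every sufficiently large fixed $m$, it is NP-hard to approximate $\PU$ within $4-\varepsilon$.

\textup{(ii)} There is an absolute constant $c$ such that, for every sufficiently large fixed $m$, no polynomial-time algorithm approximates $\PB$ within $4-c(\ln m)^2/\sqrt m$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

We use a variant of Feige's set system~\cite{Feige}, random sparsification in the spirit of Trevisan~\cite{Trevisan}, and copies at many scales as in~\cite{FLT}. One difficulty is specific to conflicts. An agreement graph records only pairs, so it may contain cliques that correspond to no set of the system.

\subsection{A set system}
A \emph{label cover} instance consists of a bipartite graph with sides $U$ and $W$, regular on each side, label sets $\Lambda$ for $U$ and $\Lambda'$ for $W$, and a map $\pi_{uw}:\Lambda\to\Lambda'$ for each edge $uw$. A labeling satisfies $uw$ if $\pi_{uw}$ maps the label of $u$ to that of $w$. We use the following consequence of the PCP and parallel repetition theorems~\cite{ALMSS,Raz,Feige}. There is a constant $c_0$ such that, for every fixed $\eta\in(0,1/2]$, it is NP-hard to distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where every labeling satisfies at most a fraction $\eta$ of them. This holds with all degrees and both label sets of size at most $\eta^{-c_0}$.

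Fix an integer $k\ge2$ and let $\eta=k^{-7}$. Write $[k]=\{1,\ldots,k\}$. Let $\Omega$ be the set of tuples $\omega=(w,u_1,\ldots,u_k,h)$, where $w\in W$, the $u_i$ are neighbors of $w$, not necessarily distinct, and $h:\Lambda'\to[k]$. A pair $(u,a)\in U\times\Lambda$ \emph{covers} $\omega$ if $u_i=u$ and $h(\pi_{uw}(a))=i$ for some $i$. At most $f=k|\Lambda|$ pairs cover $\omega$, and we list them in a fixed order.

For a positive integer $T$, a \emph{point} is an element of $\Omega\times[T]^f$ and a \emph{cell} is an element of $U\times\Lambda\times[T]$. The point $(\omega,b_1,\ldots,b_f)$ lies in the cell $(u,a,b)$ if, for some $r$, the $r$th pair covering $\omega$ is $(u,a)$ and $b_r=b$. Let $t=|U|T$, so that there are $|\Lambda|t$ cells.

\begin{lemma}\label{lem:cells}
\textup{(a)} Each point lies in at most $f$ cells. A uniformly random point lies in a given cell with probability at most $1/t$, and in two given distinct cells with probability at most $1/(tT)$.

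\textup{(b)} For a yes-instance, some $t$ cells contain all points.

\textup{(c)} For a no-instance and any real $x\ge0$, a family of at most $xt$ cells misses a random point with probability at least $e^{-x}-2/k$.
\end{lemma}

\begin{proof}
By regularity, each $u_i$ is uniform on $U$. A given pair thus covers a random $\omega$ with probability at most $k\cdot\frac1{|U|}\cdot\frac1k=\frac1{|U|}$, which gives (a).

For (b), fix a satisfying labeling and take the cells $(u,a,b)$ in which $a$ is the label of $u$. If $h$ maps the label of $w$ to $i$, then $u_i$ with its label covers $\omega$.

For (c), first consider a set $A\subseteq U\times\Lambda$ of size $x|U|$. Let $A_u=\{a:(u,a)\in A\}$ and $s=\sum_i|A_{u_i}|$, so that $\Ex s=kx$. If the sets $\pi_{u_iw}(A_{u_i})$, $i\in[k]$, are pairwise disjoint, then the probability over $h$ that no pair of $A$ covers $\omega$ is at least $(1-1/k)^s$.

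For $i\ne i'$, let $q$ be the probability that $A_{u_i}$ and $A_{u_{i'}}$ both have size at most $k^2$ and their projections intersect. Label each $u$ by a random element of $A_u$. Independently, label each $w$ by projecting a random element of $A_{u'}$, for a random neighbor $u'$. Use arbitrary labels when these sets are empty. The expected fraction of satisfied edges is at least $q/k^4$, so $q\le k^{-3}$.

Consequently, the probability that $s\le k^2$ and some two projections intersect is at most $1/(2k)$. When $s>k^2$, we have $(1-1/k)^s\le e^{-k}\le1/(2k)$. By convexity, $A$ fails to cover $\omega$ with probability at least
\[
\Ex(1-1/k)^s-\frac1k\ \ge\ e^{-x-x/(k-1)}-\frac1k\ \ge\ e^{-x}-\frac{xe^{-x}}{k-1}-\frac1k\ \ge\ e^{-x}-\frac2k .
\]

Now take a family of at most $xt$ cells. Form a random set $A$ by including each $(u,a)$ independently, with probability equal to the fraction of the cells $(u,a,\cdot)$ that belong to the family. The family misses a random point with exactly the probability that $A$ fails to cover a random $\omega$. Since $\Ex|A|\le x|U|$, convexity gives (c).
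\end{proof}

\subsection{From cells to cliques}
For $0<\xi\le1/100$, let $\Gap(m,\xi)$ be the following problem. Given a graph $H$ on $N$ vertices and a positive integer $t$, distinguish between two cases.
\begin{itemize}
\item \emph{Yes:} the vertices can be partitioned into at most $(1+\xi)t$ cliques of size at most $m$.
\item \emph{No:} for every real $x\ge0$, any family of at most $xt$ cliques leaves at least $(e^{-x}-2\xi e^{-x/2})N$ vertices uncovered.
\end{itemize}

\begin{lemma}\label{lem:gap}
\textup{(i)} For every such $\xi$, there is an $m$ for which $\Gap(m,\xi)$ is NP-hard.

\textup{(ii)} There is a constant $c_1$ such that, for all sufficiently large $m$ and $\xi=c_1\ln m/\sqrt m$, the problem $\Gap(m,\xi)$ is NP-hard under randomized reductions with error probability at most $1/3$.
\end{lemma}

\begin{proof}
In both reductions the vertices of $H$ are points, and two vertices are adjacent if they share a cell. In the no-case, we need only consider values of $x$ with $e^{-x/2}>2\xi$.

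(i) Let $k=\lceil\xi^{-2}\rceil$ and $T=\lceil f^2\xi^{-2}\ln(1/\xi)\rceil$, and take all points as vertices. The ratio $N/t=|\Omega|T^{f-1}/|U|$ is bounded by an integer $m$ depending only on $\xi$. Each cell has at most $N/t$ vertices, so Lemma~\ref{lem:cells}(b) settles the yes-case.

We claim that a clique $X$ contained in no cell has at most $f^2N/(tT)$ vertices. Since $N\ge tT$, we may assume $|X|\ge2$. Fix $v\in X$. The at most $f$ cells containing $v$ cover $X$. For each such cell $D$, choose $v'\in X\setminus D$. Then $X\cap D$ is covered by the at most $f$ cells containing $v'$, each of which meets $D$ in at most $N/(tT)$ vertices. This proves the claim.

In the no-case, at most $xt$ cliques therefore leave uncovered a fraction at least
\[
e^{-x}-\frac2k-\frac{xf^2}{T}\ \ge\ e^{-x}-4\xi^2\ \ge\ e^{-x}-2\xi e^{-x/2}.
\]

(ii) Let $k=m$, $\mu=\lfloor m/2\rfloor$ and $T=30m(\mu|\Lambda||U|)^3$. The vertices are $N=\mu t$ independent uniformly random points, with repetitions treated as distinct vertices.

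In the yes-case, consider the $t$ cells of Lemma~\ref{lem:cells}(b). The number $Y$ of vertices in one of them has mean and variance at most $m/2$. If $Y>m$, splitting the cell into cliques of size at most $m$ creates at most $Y/m\le4(Y-\Ex Y)^2/m^2$ additional cliques. The expected total number of additional cliques is thus at most $2t/m$. For large $m$, it exceeds $\xi t$ with probability less than $1/3$.

In the no-case, let $\nu=\ln|\Lambda|\le7c_0\ln m$. If a family $\mathcal A$ of cells misses a random point with probability $q$, then the number $Z$ of vertices it misses is binomial with mean $Nq$. The Chernoff bound gives
\[
\Pr\Bigl[Z<Nq-\sqrt{2Nq(\nu|\mathcal A|+2t)}\Bigr]\le e^{-\nu|\mathcal A|-2t}.
\]
The right-hand sides, summed over all families, equal $e^{-2t}(1+1/|\Lambda|)^{|\Lambda|t}\le e^{-t}$. Assume that none of these events occurs.

The relevant values of $x$ are at most $\ln m$. Hence, if $c_1$ is large enough, every family of at most $xt$ cells satisfies $Z/N\ge q-\xi\sqrt q$. This expression increases for $q\ge\xi^2$, and Lemma~\ref{lem:cells}(c) gives $q\ge e^{-x}-2/m\ge\xi^2$. Thus
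\begin{equation}\label{eq:sample}
Z/N\ge e^{-x}-2/m-\xi e^{-x/2}.
\end{equation}

Call three distinct vertices $v_1,v_2,v_3$ \emph{exceptional} if there are distinct cells $D_1,D_2,D_3$ with $v_i\in D_{i'}$ whenever $i\ne i'$. By Lemma~\ref{lem:cells}(a), the expected number of such triples is at most
\[
N^3(|\Lambda|t)^3/(tT)^3=(\mu|\Lambda||U|)^3 .
\]
With probability at least $9/10$, there are therefore at most $T/m\le N/m$ exceptional vertices.

A clique with at least two vertices, none of them exceptional, lies in a cell. Otherwise, take a minimal subset $X$ of it that lies in no cell. Then $|X|\ge3$. For distinct $v_1,v_2,v_3\in X$, choose cells $D_i\supseteq X\setminus\{v_i\}$. Since $v_i\notin D_i$, these cells are distinct, and the three vertices are exceptional, a contradiction.

After the exceptional vertices are removed, each clique thus lies in a cell or is a single vertex. Passing from cells to cliques lowers the bound~\eqref{eq:sample} by at most $1/m+x/\mu$. For large $m$ we have $3/m+(\ln m)/\mu\le2\xi^2<\xi e^{-x/2}$, so the no-condition holds. The failure probability is at most $1/10+e^{-t}<1/3$.
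\end{proof}

\subsection{From cliques to schedules}
\begin{lemma}\label{lem:scales}
There is an absolute constant $c_2$ with the following property. For fixed $m$ and $\xi$, an instance of $\Gap(m,\xi)$ can be transformed in polynomial time into an instance of $\PB$ and a number $\Gamma>0$ such that $\OPT\le\Gamma$ in the yes-case and $\OPT\ge(4-c_2\xi\ln(1/\xi))\Gamma$ in the no-case. The same holds with unit-time jobs on any number of machines exceeding a constant that depends only on $m$ and $\xi$.
\end{lemma}

\begin{proof}
Let $L$ be a large integer depending only on $\xi$, and let $Q=(L!)^2$. For $i\in[L]$, \emph{level} $i$ consists of $Q/i^2$ copies of $H$ whose jobs have processing time $i^2$. The agreement graph is the disjoint union of all copies.

In the yes-case, process the levels in increasing order, one clique at a time. Level $i$ has $QN/i^2$ jobs and lasts at most $(1+\xi)Qt$. Therefore
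\[
\OPT\le\Gamma:=(1+\xi)Q^2Nt\sum_{i=1}^L\frac1i .
\]

For the no-case, define the nonnegative function
\[
\varphi(s)=\begin{cases}
0,&0<s<2\xi,\\
s^2(1+2\ln(1/s))-3\xi s,&2\xi\le s\le1,\\
1-3\xi,&s>1.
\end{cases}
\]
If at most $xt$ cliques leave a fraction $q$ of $H$ uncovered, then
\begin{equation}\label{eq:phi}
q\ge\varphi(s)-s^2x\qquad\text{for all }s>0.
\end{equation}
It suffices to check this for $2\xi\le s\le1$. Put $b=1-\xi/s$. From $2e^{-x/2}\le e^{-x}/s+s$ we get $q\ge be^{-x}-\xi s$. Minimizing over $x$ gives $be^{-x}+s^2x\ge s^2(1+\ln(b/s^2))$. Since $\ln b\ge-2\xi/s$, inequality~\eqref{eq:phi} follows. We also have
\[
I:=\int_0^\infty\frac{\varphi(s)}{s^2}\,ds=4-9\xi-7\xi\ln\frac1{2\xi}.
\]

Fix a schedule and $\tau>0$. For a copy at level $i$, let $xti^2$ be the amount of time in $[0,\tau Qt]$ during which some job of that copy is running. Different copies conflict, so $\sum xi^2\le\tau Q$, the sum being over all copies.

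Among the jobs of the copy that finish by time $\tau Qt$, at most $xt$ have pairwise disjoint intervals. For a finite family of intervals, the maximum number of disjoint members equals the minimum number of points meeting all members. These jobs are therefore covered by at most $xt$ cliques. Applying~\eqref{eq:phi} with $s=2i/\tau$, the number of jobs unfinished at time $\tau Qt$ is at least
\begin{equation}\label{eq:unfinished}
QN\Bigl(\sum_{i=1}^L\frac{\varphi(2i/\tau)}{i^2}-\frac4\tau\Bigr)
=\frac{2QN}{\tau}\Bigl(\frac2\tau\sum_{i=1}^L\frac{\varphi(2i/\tau)}{(2i/\tau)^2}-2\Bigr).
\end{equation}
The right-hand side contains a Riemann sum for $\varphi(s)/s^2$, with step $2/\tau$ and range $[0,2L/\tau]$. This function is nonnegative, bounded and piecewise continuous. Hence there is a $\tau_0$, depending only on $\xi$, such that the Riemann sum is at least $I-\xi$ whenever $\tau_0\le\tau\le L/\tau_0$. Integrating over time gives
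\[
\OPT\ge2(I-2-\xi)\,Q^2Nt\,(\ln L-2\ln\tau_0).
\]
As $L\to\infty$, the ratio of this bound to $\Gamma$ tends to $2(I-2-\xi)/(1+\xi)=4-O(\xi\ln(1/\xi))$. Choose $L$ so that the ratio is within $\xi$ of its limit.

For unit-time jobs, let level $i$ be one copy of $H$ in which each vertex is replaced by $Q/i^2$ mutually agreeing jobs, and use at least $mQ$ machines. In the yes-case, each level lasts at most $(1+\xi)t$. In the no-case, let $x_it$ be the time in $[0,\tau t]$ during which level $i$ is running, so that $\sum_ix_i\le\tau$. The finished jobs of level $i$ project into at most $x_it$ cliques of $H$. Thus~\eqref{eq:unfinished} bounds the number of jobs unfinished at time $\tau t$. Both estimates of $\OPT$ are divided by $Q$, and their ratio is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For (i), choose $\xi$ with $c_2\xi\ln(1/\xi)<\varepsilon$ and apply Lemmas~\ref{lem:gap}(i) and~\ref{lem:scales}. For (ii), apply Lemmas~\ref{lem:gap}(ii) and~\ref{lem:scales}, noting that $\xi\ln(1/\xi)=O((\ln m)^2/\sqrt m)$.
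\end{proof}

\section{Mathematical formulation}\label{sec:lp}
Write $p(B)=\sum_{j\in B}p_j$ and $P=p(J)$. Fix $\delta\in(0,1/4]$ with $1/\delta$ an integer, and let $K=m^2/\delta^2$. A \emph{block} is a nonempty set $B$ of at most $K$ jobs. Its \emph{length} $t_B$ is the minimum makespan of a feasible schedule of $B$ on $m$ machines. Thus
\begin{equation}\label{eq:length}
p(B)/m\le t_B\le p(B),
\end{equation}
and deleting jobs does not increase the length. Disjoint blocks processed one after another always form a feasible schedule.

A bounded number of jobs can be scheduled optimally, for either objective, by enumeration. We try all orders and machine assignments, and start each job as soon as the earlier jobs that share its machine or conflict with it have finished. All block lengths can therefore be computed in polynomial time.

Let $\mathcal D=\{(1+\delta)^i:0\le i\le\lceil\log_{1+\delta}P\rceil\}$ be a set of deadlines. The variable $x_{Bd}$ expresses that block $B$ is used with deadline $d\in\mathcal D$. The linear program is as follows.
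\begin{subequations}
\begin{align}
(\mathrm F)\qquad\min\quad&\sum_{B}\sum_{d\in\mathcal D}|B|\,d\,x_{Bd}\label{eq:obj}\\
\text{s.t.}\quad&\sum_{B\ni j}\sum_{d\in\mathcal D}x_{Bd}=1,&&j\in J,\label{eq:assign}\\
&\sum_B\sum_{d\le\tau}t_B\,x_{Bd}\le\tau,&&\tau\in\mathcal D,\label{eq:cap}\\
&x_{Bd}\ge0,&&B\text{ a block},\ d\in\mathcal D.
\end{align}
\end{subequations}
The objective~\eqref{eq:obj} charges each job the deadline of its block. Constraints~\eqref{eq:assign} assign each job once, and constraints~\eqref{eq:cap} leave enough time for the blocks due by $\tau$. The latter then hold for every real $\tau\ge0$. The program has polynomial size, and we denote its value by $\LP$.

\begin{lemma}\label{lem:blocks}
$\LP\le(1+\delta)^3(\OPT+KP)$.
\end{lemma}

\begin{proof}
Take an optimal schedule. At each moment before its end some job is running, so its makespan is at most $P$. List the jobs by nonincreasing completion time, and cut the list into groups $J_0,\ldots,J_r$ of $K$ jobs, the last possibly smaller. Let $e_g$ be the largest completion time in $J_g$, and let $e_{r+1}=0$. For $g\ge1$, all $K$ jobs of $J_{g-1}$ finish at or after $e_g$. Hence
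\begin{equation}\label{eq:groups}
K\sum_{g=0}^re_g\le\OPT+KP.
\end{equation}

The jobs of $J_g$ finish in $[e_{g+1},e_g]$. Call such a job \emph{crossing} if it starts before $e_{g+1}$. The crossing jobs of $J_g$ are all running just before $e_{g+1}$, so there are at most $m$ of them. The other jobs of $J_g$, if any, form a block of length at most $e_g-e_{g+1}$, to which we give the \emph{key} $e_g$. Each crossing job of $J_g$ forms a block on its own, with key $me_g/\delta$. Process all blocks in order of nondecreasing key.

The blocks of the first kind with key at most $\tau$ have total length at most $\tau$. The crossing jobs with key at most $\tau$ finish by time $\delta\tau/m$ in the optimal schedule, so their total length is at most $\delta\tau$. A block with key $\tau$ thus ends by time $(1+\delta)\tau$.

Every block ends in $[1,P]$. Rounding its end up to $\mathcal D$ gives an integral solution of (F) of value at most
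\[
(1+\delta)^2\Bigl(K+\frac{m^2}{\delta}\Bigr)\sum_ge_g=(1+\delta)^3K\sum_ge_g .
\]
The lemma follows from~\eqref{eq:groups}.
\end{proof}

The lemma has no analogue for the makespan. Take $m$ groups of jobs, where group $i$ has $M^i$ jobs of length $M^{m-i}$, and let two jobs conflict exactly when they belong to the same group. The optimal makespan is $M^m$. However, every block satisfies $p(B)\le(1+K/M)t_B$. For large $M$, a sequence of blocks therefore loses a factor close to $m$.

\section{Approximation algorithm}\label{sec:alg}
We first round (F) with an additive error proportional to $P$, and then remove this error by treating the longest jobs separately.

\subsection{Rounding the linear program}
Bansal et al.~\cite{BBFT} spread each variable over all later times $\tau$ at rate $2/\tau$. We stop this process at $\sqrt m$ times the deadline. Each job is then missed with probability $1/m$, which offsets the factor $m$ lost by processing the missed jobs one at a time.

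Let $z=\sqrt m$, and choose a positive integer $R$ such that $\gamma=z^{1/R}\le1+\delta$. We index the variables by $a=(B_a,d_a)$. We write $t_a$ for $t_{B_a}$, and $a\ni j$ when $j\in B_a$.

\begin{algorithm}[H]
\caption{Rounding of (F)}\label{alg:round}
\begin{algorithmic}[1]
\State Compute an optimal solution $x$ of (F).
\State For each $a$ and each $r\in[R]$, perform an independent \emph{trial} with block $B_a$, key $\gamma^rd_a$ and success probability $1-\gamma^{-2x_a}$.
\State For each job $j$, independently choose $a\ni j$ with probability $x_a$, and set $\sigma_j=zd_a$.
\State List the blocks of the successful trials, with their keys. For each job $j$ in none of these blocks, add the \emph{spare} block $\{j\}$ with key $\sigma_j$.
\State Sort the list by nondecreasing key, keep only the first occurrence of each job, and process the resulting blocks consecutively.
\end{algorithmic}
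\end{algorithm}

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} can be derandomized in polynomial time so that it returns a schedule with makespan at most $P$ and
\[
\sum_jC_j\le(1+\delta)\rho_m\LP+(2+\ln m)KP .
\]
\end{lemma}

\begin{proof}
The final blocks partition $J$, so~\eqref{eq:length} bounds the makespan by $P$. Let $\kappa_j$ be the smallest key of a listed block containing $j$. Let $Z_j$ be the total length, before deletions, of the listed blocks with key at most $\kappa_j$. Then $C_j\le Z_j$.

\emph{Expected keys.} Let $g_a(\tau)=\gamma^{-2r}$, where $r$ is the number of trials of $a$ with key at most $\tau$. Note that $g_a(\tau)=1/m$ for $\tau\ge zd_a$. By~\eqref{eq:assign}, the probability that all trials containing $j$ fail is exactly $1/m$. The weighted arithmetic--geometric mean inequality gives
\[
\Pr[\kappa_j>\tau]=\prod_{a\ni j}g_a(\tau)^{x_a}-\frac1m\sum_{a\ni j:\ zd_a\le\tau}x_a
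\ \le\sum_{a\ni j:\ zd_a>\tau}x_a\,g_a(\tau).
\]
Moreover,
\[
\int_0^{zd_a}g_a(\tau)\,d\tau=d_a\Bigl(\gamma+(\gamma-1)\sum_{r=1}^{R-1}\gamma^{-r}\Bigr)
=d_a\Bigl(\gamma+1-\frac\gamma z\Bigr)\le\gamma\Bigl(2-\frac1z\Bigr)d_a .
\]
Integrating over $\tau$ and summing over $j$, we obtain
\begin{equation}\label{eq:keys}
\sum_j\Ex\kappa_j\le(1+\delta)(2-1/z)\LP .
\end{equation}

\emph{From keys to completion times.} Three kinds of blocks contribute to $Z_j$. We use the fact that a trial of $a$ succeeds with probability at most $2x_a\ln\gamma$.

First, consider the trials containing $j$. Their expected contribution, summed over all $j$, is at most
\[
K\cdot2R\ln\gamma\sum_at_ax_a\le KP\ln m,
\]
since $2R\ln\gamma=\ln m$ and $\sum_at_ax_a\le\sum_ap(B_a)x_a=P$.

Second, the trials not containing $j$ are independent of $\kappa_j$. Given $\kappa_j=\tau$, constraints~\eqref{eq:cap} bound their expected contribution by
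\[
2\ln\gamma\sum_{r=1}^R\ \sum_{a:\ d_a\le\tau\gamma^{-r}}t_ax_a
\le2\tau(\gamma-1)\sum_{r=1}^R\gamma^{-r}=2\Bigl(1-\frac1z\Bigr)\tau .
\]

Third, consider the spare blocks. Let $y_{j\ell}$ be the sum of $x_a$ over the indices $a$ whose block contains both $j$ and $\ell$. For $\ell\ne j$, the spare block $\{\ell\}$ is listed only if all trials containing $\ell$ but not $j$ fail. By convexity, this event has probability
\[
m^{-(1-y_{j\ell})}\le1/m+y_{j\ell}.
\]
This event, $\sigma_\ell$ and $\kappa_j$ are mutually independent. Given $\kappa_j=\tau$, the expected contribution of the spare blocks is therefore at most
\[
\frac1m\sum_\ell p_\ell\Pr[\sigma_\ell\le\tau]+\sum_\ell p_\ell\,y_{j\ell},
\]
where $y_{jj}=1$ accounts for $\ell=j$. By~\eqref{eq:length} and~\eqref{eq:cap}, the first term equals
\[
\frac1m\sum_{a:\ d_a\le\tau/z}p(B_a)\,x_a\le\frac\tau z .
\]
The second term, summed over $j$, is at most $KP$, because $\sum_jy_{j\ell}\le K$.

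Adding the three contributions and using~\eqref{eq:keys} yields
\[
\Ex\sum_jZ_j\le\Bigl(2-\frac1z\Bigr)\sum_j\Ex\kappa_j+(1+\ln m)KP\le(1+\delta)\rho_m\LP+(1+\ln m)KP .
\]

\emph{Derandomization.} Keys can be compared exactly, since their $2R$th powers are rational. If there are $M$ trials, then $\sum_jZ_j\le n(M+1)P$ for every outcome. Replace each success probability by a rational within $1/(nM(M+1))$ of it. This changes the expectation by at most $P$.

The indicator of $\kappa_j\ge\tau$ is the difference of the indicators of two events. The first is that all trials containing $j$ with key below $\tau$ fail. The second is that all trials containing $j$ fail and $\sigma_j<\tau$. Hence $\sum_jZ_j$ is a linear combination of polynomially many products of indicators, each indicator depending on one trial or one $\sigma_\ell$. By independence, its conditional expectations can be computed in polynomial time. We fix the random variables one at a time without increasing the expectation.
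\end{proof}

\subsection{The longest jobs and a lower bound}
Enumerating a bounded number of long jobs is a standard device in approximation schemes for completion time objectives~\cite{Afrati}. We choose this number so that the long jobs can wait until all the others have finished.

\begin{theorem}\label{thm:alg}
For every fixed $m\ge2$ and $\varepsilon>0$, a deterministic polynomial-time algorithm for $\PB$ returns a feasible schedule and a number $LB\le\OPT$ such that
\[
\sum_jC_j\le\Bigl(\bigl(2-1/\sqrt m\bigr)^2+\varepsilon\Bigr)LB .
\]
\end{theorem}

\begin{proof}
Let $P_h$ be the total processing time of the $n-h$ shortest jobs. In any schedule, the $(n-h)$th completion occurs no earlier than $P_h/m$. Therefore
\[
\sum_{h=0}^{n-1}P_h\le m\,\OPT .
\]
Let $h_0=\lceil(66+\ln m)K\rceil$, and choose a constant $h_1$ with $\sum_{h=h_0}^{h_1}1/h\ge m/\delta$. If $n\le h_1$, solve the instance by enumeration. Otherwise, choose $h\in\{h_0,\ldots,h_1\}$ minimizing $hP_h$. Then
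\begin{equation}\label{eq:long}
hP_h\le\frac{\sum_{i=h_0}^{h_1}P_i}{\sum_{i=h_0}^{h_1}1/i}\le\delta\,\OPT .
\end{equation}

Let $J''$ consist of the $h$ longest jobs, and let $J'=J\setminus J''$. Schedule $J'$ by Lemma~\ref{lem:round}, and append an optimal schedule of $J''$ found by enumeration. Define
\[
LB=\frac{\LP(J')}{(1+\delta)^3}-KP_h+\OPT(J'').
\]
Lemma~\ref{lem:blocks} gives $LB\le\OPT(J')+\OPT(J'')\le\OPT$.

Each job of $J''$ is delayed by at most $P_h$. Since $1\le(1+\delta)^4\rho_m\le64$ and $h\ge h_0$, the total completion time satisfies
\begin{align*}
\sum_jC_j&\le(1+\delta)\rho_m\LP(J')+(2+\ln m)KP_h+\OPT(J'')+hP_h\\
&\le(1+\delta)^4\rho_m\,LB+2hP_h .
\end{align*}
By~\eqref{eq:long}, the last term is at most $2\delta\sum_jC_j$. Hence $\sum_jC_j\le(1+\delta)^4\rho_mLB/(1-2\delta)$, and it remains to take $\delta$ small enough.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:alg} together answer the question of the introduction.

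\begin{corollary}
Let $\alpha_m$ be the infimum of the ratios of deterministic polynomial-time algorithms for $\PB$. Then $\alpha_m<4$ for every $m$. If $\mathrm P\ne\mathrm{NP}$, then $\alpha_m\to4$ as $m\to\infty$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then
\[
\frac4{\sqrt m}-\frac1m\ \le\ 4-\alpha_m\ \le\ O\Bigl(\frac{(\ln m)^2}{\sqrt m}\Bigr).
\]
\end{corollary}

The bound $LB$ also bears on the call in~\cite{TAB} for stronger lower bounds on dense instances, since the linear relaxation of their time-indexed model has no guarantee independent of $m$. Take $n\ge2m$ pairwise conflicting unit-time jobs, with $m$ dividing $n$. Assigning a fraction $m/n$ of every job to each of the first $n/m$ slots satisfies the machine and pairwise conflict constraints of that model. Its value is $n(n/m+1)/2$, whereas $\OPT=n(n+1)/2$, so the ratio tends to $m$.

\section{Conclusion}\label{sec:end}
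On any fixed number of identical machines, the total completion time under an arbitrary conflict graph can be approximated in polynomial time within a factor below $4$. Unless $\mathrm P=\mathrm{NP}$, no smaller constant works for all fixed $m$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio is $4-m^{-1/2+o(1)}$.

The algorithm is not practical as it stands. Its linear program has $n^{O(m^2/\varepsilon^2)}$ blocks, and the enumeration of the long jobs adds a very large constant. It would be useful to know whether column generation with small blocks gives good schedules on the instances of~\cite{TAB}. We also leave open the exact threshold for small $m$, starting with two machines, and the logarithmic factors in $4-\alpha_m$.

\end{document}
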